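\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\al}{\alpha}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\ka}{\kappa}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[How far optimal $B$-robust estimates can be improved]
{How Far Optimal $B$-Robust Estimates Can Be Improved in Diffusion Models with Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $m$-dimensional drift parameter of a regular diffusion type process with small noise is estimated under quadratic loss and shrinking $L^1$-contamination of known radius $r$. The optimal $B$-robust estimate of Lazrieva and Toronjadze has the least maximal risk, $B(r)$, among asymptotically linear estimates. We prove that the local asymptotic maximal risk of every estimate is at least $B(r/\Lambda_m)$, where $\Lambda_m$ depends only on the dimension. The least such constant is found exactly for $m=1$, where it equals $\pi$, within a factor $\sqrt{\pi/2}$ for every $m$, and with relative error $O(m^{-5/3})$ as $m\to\infty$. In particular, $\Lambda_m-\sqrt{2m/\pi}\to0$. In specially constructed models, nonlinear estimates attain the bound up to a factor $1+o(1)$ as $m\to\infty$, while reducing the risk by any prescribed factor of order $o(m)$. The largest possible factor of reduction lies between $m/\pi$ and $2m/\pi+O(m^{1/3})$.
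\end{abstract}

\maketitle

\section{Introduction, Motivation and Results}

In a stochastic volatility model the path of the volatility has to be reconstructed from prices, and the errors of reconstruction contaminate the data from which its drift is estimated. For this reason Lazrieva and Toronjadze \cite{LT} begin their robust hedging procedure with a robust estimate of the parameter $\al\in\bR^m$ in the model
\begin{equation}\label{1.1}
 dY_s=\big(a(s,Y;\al)+\ve h(s,Y)\big)\,ds+\ve\,dw_s,\quad Y_0=0,\quad 0\le s\le t.
\end{equation}
Here $w$ is a Wiener process and $\ve\to0$. The contamination $h$ is unknown, and its $L^1$-norm along the noiseless trajectory $Y^0$ is at most $r$. The accuracy of this estimate determines the width of the volatility band against which they then hedge.

The optimization in \cite{LT} is carried out over consistent uniformly linear asymptotically normal (CULAN) estimates. Let $g(s)=\dot a(s,Y^0;\al)$ be the gradient of the drift in $\al$. A CULAN estimate has an influence function $\psi:[0,t]\to\bR^m$ with $\int\psi g'\,ds=Id$, and its asymptotic mean square error is $\int|\psi|^2ds+|\int\psi h\,ds|^2$. The least maximal risk in this class is therefore
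\begin{equation}\label{1.2}
 B(r)=\inf\bigg\{\int_0^t|\psi|^2ds+r^2\|\psi\|_\infty^2:\ \int_0^t\psi g'\,ds=Id\bigg\}.
\end{equation}
It corresponds to the optimal $B$-robust estimate of \cite[Theorem 2.1]{LT} with the best level of truncation. We ask how much can be gained by leaving the CULAN class. Denote by $R(r)$ the local asymptotic minimax risk over all estimates (Definition \ref{d2.2}).

The same restriction to asymptotically linear estimates is customary for independent observations; see Hampel et al.\ \cite{H}, Rieder \cite{R94} and the discussion in \cite[Remark 5.1]{R14}. Linear minimax estimates can in general be improved (Sacks and Strawderman \cite{SS}). For one linear functional on a convex class in Gaussian noise the gain is at most $5/4$ (Donoho \cite{D}). Applied to each coordinate in the limit experiment of \eqref{1.1}, this gives $B(r)\le\frac54\,mR(r)$. For vector parameters, Juditsky and Nemirovski \cite{JN} prove that linear estimates are nearly optimal on sets described by quadratic constraints, which do not include the $L^1$-ball. In the gross error model for a Gaussian mean, Chen, Gao and Ren \cite{CGR} show that the coordinatewise median loses a factor of order $m$ in squared bias against Tukey's median. So a loss that grows with the dimension is to be expected. To our knowledge, no comparison with an asymptotically sharp constant was known.

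We compare the two risks through the radius of contamination. Let $\Lambda_m$ be the least constant such that
\begin{equation}\label{1.3}
 R(r)\ge B(r/\Lambda_m)
\end{equation}
for all $r>0$ and all regular models (Definition \ref{d2.1}) with an $m$-dimensional parameter. Thus leaving the CULAN class is never worth more than dividing the contamination by $\Lambda_m$. Unlike a bound on the ratio of risks, \eqref{1.3} loses nothing in the variance term of \eqref{1.2}.

Let $\theta$ be uniformly distributed on the unit sphere of $\bR^m$, and put
$$
 \ka_m=E|\theta_1|=\frac{\Gamma(m/2)}{\sqrt\pi\,\Gamma((m+1)/2)}.
$$
Let $j_m$ be the first positive zero of the Bessel function $J_{m/2-1}$, so that $j_m^2$ is the first Dirichlet eigenvalue of the unit ball. Our main result (Theorems \ref{t2.1} and \ref{t3.1}) is that, with an absolute constant $C$,
\begin{equation}\label{1.4}
 2\ka_mj_m\le\Lambda_m\le\min\Big\{\frac{2j_m}{\sqrt m}\,,\ 2\ka_mj_m\big(1+Cm^{-5/3}\big)\Big\}.
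\end{equation}
The two sides never differ by more than the factor $\sqrt{\pi/2}$. In particular $\Lambda_1=\pi$, $3.06<\Lambda_2<3.41$, $3.14<\Lambda_3<3.63$, and
\begin{equation}\label{1.5}
 \Lambda_m=\sqrt{2/\pi}\,\big(m^{1/2}+2^{1/3}\mathfrak a\,m^{-1/6}\big)+O(m^{-1/2}),
\end{equation}
where $-\mathfrak a=-2.338\ldots$ is the first zero of the Airy function.

In subsections 2.1 and 2.2 we define the risk and recall the equations for the optimal influence function. In subsection 2.3 the part of the score removed by truncation is used to build an $m$-dimensional family of alternatives. The van Trees inequality then reduces \eqref{1.3} to an upper bound for the first Dirichlet eigenvalue of the unit ball of a subspace of $L^1$. The role of this eigenvalue in minimax estimation goes back to Levit \cite{L} and Bickel \cite{B}, and the value $\Lambda_1=\pi$ reflects their expansion for a bounded normal mean. Subsection 2.4 contains the main geometric step: among all such unit balls with a given mean norm, the Euclidean ball maximizes the eigenvalue up to a factor $1+O(m^{-5/3})$.

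In Section 3 we construct the extremal models and the nonlinear estimates. In these models the bias of a linear estimate is inflated by the factor $m\ka_m$, the projection constant of Euclidean space (Gr\"unbaum \cite{G}, Rutovitz \cite{Ru}). The nonlinear estimate first locates the parameter by an $L^1$-fit, in the spirit of minimum distance methods (Donoho and Liu \cite{DL}), and then shrinks a nearly unbiased estimate towards the set so obtained. Besides the lower bound in \eqref{1.4}, this gives the following.

a) For any sequence $1<q_m=o(m)$ there are models and radii for which $R(r)=(1+o(1))B(r/\Lambda_m)$ and $B(r)\ge(1-o(1))q_mR(r)$. So \eqref{1.3} remains asymptotically exact when the gain is large.

b) The supremum of $B(r)/R(r)$ over regular models and radii lies between $m/\pi$ and $\Lambda_m^2=2m/\pi+O(m^{1/3})$.

For small noise asymptotics we refer to Kutoyants \cite{K}, for limit experiments to van der Vaart \cite{V}, for Gaussian hypercontractivity to Janson \cite{J}, for eigenvalues to Henrot \cite{He}, and for Jung's theorem and the isodiametric inequality to Burago and Zalgaller \cite{BZ}.

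\section{Lower Bound for Arbitrary Estimates}

\subsection{Basic model. Risk functional}
Vectors are columns and a prime on a vector or matrix denotes transposition. Throughout, $G$ is a standard Gaussian vector in $\bR^m$, $\theta=G/|G|$, and $C$ denotes absolute constants. We often write $\ka,j$ for $\ka_m,j_m$. We shall use
\begin{equation}\label{2.1}
\begin{gathered}
 \ka^2\ge\frac2{\pi m},\qquad \ka^2=\frac2{\pi m}\big(1+O(m^{-1})\big),\qquad m\ka\ge1,\\
 2j\ge m,\qquad 2j=m+2^{1/3}\mathfrak a\,m^{1/3}+O(1).
\end{gathered}
\end{equation}
The first line follows from $\ka E|G|=\sqrt{2/\pi}$ and $|\theta_1|\ge\theta_1^2$. The inequality $2j\ge m$ follows from $m\int F^2=-2\int F\,x'\nabla F$ for the first eigenfunction $F$ of the ball. The last relation is the classical expansion of Bessel zeros \cite[\S10.21]{O}.

Fix a point $\al$ of an open parameter set in $\bR^m$. The drift $a(s,x;\cdot)$, $x\in C[0,t]$, is assumed to be nonanticipative, Lipschitz and of linear growth with respect to $\sup_{s_1\le s}|x_{s_1}|$, uniformly in $s$ and locally uniformly in the parameter. Let $Y^0$ solve \eqref{1.1} with $\ve=0$. As in \cite{LT}, $\cH_r$ is the class of bounded nonanticipative functionals $h(s,x)$ which are continuous in $x$ at $Y^0$ and satisfy $\int_0^t|h(s,Y^0)|\,ds\le r$. For $u\in\bR^m$ let $P^\ve_{u,h}$ be the law of the weak solution of \eqref{1.1} with $\al+\ve u$ in place of $\al$.

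\begin{definition}\label{d2.1}
The model is \emph{regular} (at $\al$) if there is $g\in L^2([0,t];\bR^m)$ such that $\int gg'\,ds$ is nonsingular and, for each $u\in\bR^m$,
$$
 \int_0^t\Big(\frac{a(s,Y;\al+\ve u)-a(s,Y;\al)}{\ve}-g(s)'u\Big)^2ds\to0
 \quad\text{in $P^\ve_{0,0}$-probability.}
$$
\end{definition}

This holds with $g(s)=\dot a(s,Y^0;\al)$ if, for example, $\dot a$ is bounded and Lipschitz in the path and the parameter, and $\int gg'\,ds$ is nonsingular. In a regular model the Girsanov theorem gives, for bounded deterministic $h$,
\begin{equation}\label{2.2}
 \log\frac{dP^\ve_{u,h}}{dP^\ve_{0,0}}
 =\int_0^t(g'u+h)\,dw-\frac12\int_0^t(g'u+h)^2ds+o_P(1),
\end{equation}
where $w$ is the Wiener process that drives $Y$ under $P^\ve_{0,0}$.

\begin{definition}\label{d2.2}
An \emph{estimate} is any family $\wh\al=(\wh\al^\ve)_{\ve>0}$ of measurable $\bR^m$-valued functions of the path $Y$. Its risk is
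$$
 D(\wh\al;r)=\sup_{u\in\bR^m,\ h\in\cH_r}\ \lim_{b\to\infty}\ \limsup_{\ve\to0}\
 E^\ve_{u,h}\Big(\ve^{-2}|\wh\al^\ve-\al-\ve u|^2\wedge b\Big).
$$
We put $R(r)=\inf_{\wh\al}D(\wh\al;r)$ and define $B(r)$ by \eqref{1.2}.
\end{definition}

\begin{remark}
This is the risk functional of \cite[subsection 2.3]{LT}, maximized over $h\in\cH_r$ and over the local shifts $u$. The shifts are needed to exclude superefficiency, such as that of the constant estimate $\al$. The estimates are allowed to depend on $r$.
\end{remark}

Directly from \eqref{1.2},
\begin{equation}\label{2.3}
 B(r/L)\le B(r)\le L^2B(r/L),\qquad L\ge1.
\end{equation}
So $B$ is continuous and nondecreasing, and the infimum that defines $\Lambda_m$ is attained once it is known to be positive and finite.

\subsection{Characterization of the optimal $B$-robust estimate}
Let $H_c(z)=z\min(1,c/|z|)$ be the Huber function. The next proposition is the counterpart for our model of known results on independent observations; see \cite[Section 5.5]{R94} and \cite{KRR}. We include the proof for completeness.

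\begin{proposition}\label{p2.1}
In a regular model, for every $r>0$ there are a symmetric matrix $A$ and a number $c>0$ such that $\psi=H_c(Ag)$ and $q=Ag-\psi$ satisfy
\begin{equation}\label{2.4}
\begin{gathered}
 \int\psi g'\,ds=Id,\qquad \int|q|\,ds=r^2c,\\
 B(r)=\int|\psi|^2ds+r^2c^2=\tr A.
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
For an arbitrary $m\times m$ matrix $A$ put
$$
 \Phi(A)=\sup_\psi\Big\{2\int\psi'Ag\,ds-\int|\psi|^2ds-r^2\|\psi\|_\infty^2\Big\}.
$$
Under the constraint $|\psi|\le c$, the first two terms are maximized by $H_c(Ag)$. It remains to maximize $\int\big(|Ag|^2-(|Ag|-c)_+^2\big)ds-r^2c^2$ in $c$. Hence the maximizer is $\psi_A=H_c(Ag)$, where $\int(|Ag|-c)_+ds=r^2c$.

The function $\Phi$ is the conjugate of a strongly convex, lower semicontinuous functional on $L^2$, evaluated at $2Ag$. It is therefore differentiable, with gradient $2\int\psi_Ag'\,ds$. It is homogeneous of degree two and positive for $A\ne0$. So $2\tr A-\Phi(A)$ attains its maximum, and at a maximum point the first line of \eqref{2.4} holds. In particular $c>0$.

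Where $q\ne0$ we have $\psi=cq/|q|$. Thus
$$
 A=\int(Ag)\psi'\,ds=\int\psi\psi'\,ds+c\int_{q\ne0}\frac{qq'}{|q|}\,ds
$$
is symmetric, and $\tr A=\int|\psi|^2ds+r^2c^2\ge B(r)$. If $\psi_1$ is admissible in \eqref{1.2}, then
\begin{align*}
 \tr A=\int\psi_1'(\psi+q)\,ds&\le\|\psi_1\|_2\|\psi\|_2+r^2c\|\psi_1\|_\infty\\
 &\le(\tr A)^{1/2}\big(\|\psi_1\|_2^2+r^2\|\psi_1\|_\infty^2\big)^{1/2}.
\end{align*}
Hence $\tr A\le B(r)$.
\end{proof}

\subsection{Reduction to an eigenvalue problem}
With a probability measure $\mu$ on the unit sphere of $\bR^m$ we associate
\begin{equation}\label{2.5}
 N(\zeta)=\int|e'\zeta|\,\mu(de),\qquad M=\int ee'\,\mu(de),\qquad K=\{\zeta:N(\zeta)<1\},
\end{equation}
and
$$
 I(\mu)=\inf\Big\{4\int|\nabla\vf|^2d\zeta:\ \vf\in C_c^\infty(K),\ \int\vf^2d\zeta=1\Big\}.
$$
This is four times the first Dirichlet eigenvalue of $K$. The infimum is unchanged if $\vf$ ranges over $H_0^1(K)$.

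\begin{proposition}\label{p2.2}
In the setting of Proposition \ref{p2.1}, let $\mu$ be the image of the probability measure $|q(s)|\,ds/(r^2c)$ under $s\mapsto q(s)/|q(s)|$. Then for every $L>0$
\begin{equation}\label{2.6}
 R(Lr)\ge\frac{B(r)^2}{\int|\psi|^2ds+r^2c^2I(\mu)/L^2}\,.
\end{equation}
In particular, $R(Lr)\ge B(r)$ if $L^2\ge I(\mu)$.
\end{proposition}

\begin{proof}
Let $D=D(\wh\al;Lr)<\infty$. Fix $n\ge1$ and put $q_n=q1_{\{|q|\le n\}}$ and $\psi_n=Ag-q_n$. For $\zeta\in K_1=\frac{L}{rc}K$ consider the alternative
$$
 u=A\zeta,\qquad h(s)=-q_n(s)'\zeta.
$$
The function $h$ is bounded and $\int|h|\,ds\le r^2cN(\zeta)\le Lr$, so $h\in\cH_{Lr}$. Moreover, $g'u+h=\psi_n'\zeta$.

Put $T_\ve=\ve^{-1}(\wh\al^\ve-\al)$, $Z=\int\psi_n\,dw$ and $J=\int\psi_n\psi_n'\,ds$. Since $D<\infty$, the pair $(T_\ve,Z)$ is asymptotically tight under $P^\ve_{0,0}$. Along some sequence $\ve\to0$ it converges in law to a pair $(T,Z)$ with a distribution $\mathsf P_0$. By \eqref{2.2} and Le Cam's third lemma, along the same sequence its law under the alternative indexed by $\zeta$ converges to
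$$
 d\mathsf P_\zeta=\exp\big(\zeta'Z-\tfrac12\zeta'J\zeta\big)\,d\mathsf P_0.
$$
By Definition \ref{d2.2}, $\mathsf E_\zeta|T-A\zeta|^2\le D$ for all $\zeta\in K_1$.

We now use the van Trees argument (see \cite{GL}). Give $\zeta$ a prior density $\vf^2$ with $\vf\in C_c^\infty(K_1)$. The logarithmic gradient in $\zeta$ of the joint density is $V=2\nabla\vf/\vf+Z-J\zeta$. Integration by parts in $\zeta$ gives $\mathsf E(T-A\zeta)'V=\tr A$. Given $\zeta$, the vector $Z-J\zeta$ has mean zero and covariance $J$, so $\mathsf E|V|^2=4\int|\nabla\vf|^2+\tr J$. By the Cauchy--Schwarz inequality,
$$
 D\ge\frac{(\tr A)^2}{\int|\psi_n|^2ds+4\int|\nabla\vf|^2d\zeta}\,.
$$
By scaling, the infimum of $4\int|\nabla\vf|^2$ is $r^2c^2I(\mu)/L^2$. Letting $n\to\infty$ and using \eqref{2.4} we obtain \eqref{2.6}.
\end{proof}

\subsection{Bounds for the eigenvalue. The lower bound}
We need an upper bound for $I(\mu)$ that does not depend on $\mu$. We may assume that $M$ is nonsingular. Indeed, if $\mu_0$ is the uniform measure and $\mu_\eta=(\mu+\eta\mu_0)/(1+\eta)$, then inclusion of the sets \eqref{2.5} gives $I(\mu)\le(1+\eta)^2I(\mu_\eta)$, and we can let $\eta\to0$. So $N$ is a norm.

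Put $\omega=(\tr M^2)^{1/2}$. Since $\tr M=1$, we have
\begin{equation}\label{2.7}
 \|M\|\le\omega\le1,\qquad N(\zeta)\le|M^{1/2}\zeta|,\qquad |\nabla N|^2\le\omega,\qquad EN(\theta)=\ka.
\end{equation}

Let $F(|x|)$ be the first Dirichlet eigenfunction of the unit ball, extended by zero. By \eqref{2.7}, the function $F(|M^{1/2}\zeta|)$ vanishes outside $K$. Its Rayleigh quotient is $j^2\tr M/m$. Hence
\begin{equation}\label{2.8}
 I(\mu)\le4j^2/m.
\end{equation}
For the uniform measure, $K$ is the ball of radius $1/\ka$ and $I(\mu)=4\ka^2j^2$. We show that this is almost the largest value. The first case is that of $M$ far from $Id/m$.

\begin{proposition}\label{p2.3}
If $m\omega^2\ge10^6$, then $I(\mu)\le2m/\pi\le4\ka^2j^2$.
\end{proposition}

\begin{proof}
The second inequality follows from \eqref{2.1}. Let $M_i$ be the eigenvalues of $M$, and put $s_0=\tr M^{1/2}$ and $d_i=(M_i^{1/2}-m^{-1/2})^2$. Then $\sum d_i=2-2s_0/\sqrt m$ and $M_i\le2d_i+2/m$. Hence $\omega\le2\sum d_i+2/\sqrt m$. As $\omega\ge4/\sqrt m$, we get
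\begin{equation}\label{2.9}
 s_0\le\sqrt m\,(1-\omega/8).
\end{equation}

Put $\eta=\omega/16$. Let $f(\tau)=\sin(\pi(1-\tau)/\eta)$ on $[1-\eta,1]$ and $f=0$ elsewhere. Take
$$
 \vf(\zeta)=\mathrm{const}\cdot|M^{1/4}\zeta|^{-m/2}f(N(\zeta)),\qquad\int\vf^2d\zeta=1.
$$
Use polar coordinates for $M^{1/4}\zeta$. Under the density $\vf^2$, the direction $\theta$ of $M^{1/4}\zeta$ is uniform, and $\tau=N(\zeta)$ is independent of $\theta$ with density proportional to $f^2(\tau)/\tau$. Further,
\begin{equation}\label{2.10}
 \frac{2\nabla\vf}{\vf}=\frac{2f'(\tau)}{f(\tau)}\,\nabla N(M^{-1/4}\theta)
 -\frac m\tau\,N(M^{-1/4}\theta)\,M^{1/4}\theta,
\end{equation}
and $I(\mu)$ is at most the mean square of this vector.

The cross term in this mean square is nonpositive. To see this, note first that $\int ff'\tau^{-2}d\tau=\int f^2\tau^{-3}d\tau>0$. Next, if $\gamma$ is the density of $M^{-1/4}G$, then
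$$
 mE\big[(N\nabla N)(M^{-1/4}\theta)'M^{1/4}\theta\big]=-\int\nabla(N^2/2)'\,\nabla\gamma\,d\zeta\ge0,
$$
because the convex function $N^2$ has a nonnegative distributional Laplacian.

By \eqref{2.7}, the first term of \eqref{2.10} has mean square at most
$$
 \frac{4\pi^2\omega}{\eta^2(1-\eta)}\le\frac{11000}{\omega}\,.
$$
For the second term put $\xi_1=N(M^{-1/4}G)$ and $\xi_2=|M^{1/4}G|$. Since $E|G|^4\ge m^2$, its mean square is at most $(1-\eta)^{-2}E\xi_1^2\xi_2^2$. Both $\xi_i$ are $\omega^{1/4}$-Lipschitz functions of $G$, and
$$
 E\xi_1^2\le E\xi_2^2=s_0,\qquad E\xi_1=\sqrt{2/\pi}\int|M^{-1/4}e|\,\mu(de)\le\sqrt{2s_0/\pi}.
$$
The Gaussian Poincar\'e inequality gives $E\xi_1^2\le2s_0/\pi+\sqrt\omega$ and $\Var\xi_i^2\le4s_0\sqrt\omega$. Therefore
$$
 E\xi_1^2\xi_2^2=E\xi_1^2\,E\xi_2^2+\Cov(\xi_1^2,\xi_2^2)\le\frac2\pi s_0^2+5s_0\sqrt\omega.
$$
Together with \eqref{2.9} this yields
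$$
 I(\mu)\le\frac{2m}\pi\Big(1-\frac\omega{16}\Big)+6\sqrt{m\omega}+\frac{11000}\omega\,.
$$
Since $m\omega\ge m\omega^2\ge10^6$, the last two terms are together at most $0.017\,m\omega$, which is less than $m\omega/(8\pi)$.
\end{proof}

In the second case we transplant $F$ to $K$ along rays. This creates an angular energy. We compensate for it by moving mass towards the directions in which $K$ is long. The compensation is possible because, for norms of the form \eqref{2.5}, the whole angular energy is controlled by the harmonics of degrees two and four.

\begin{proposition}\label{p2.4}
If $m\omega^2\le10^6$ and $m$ exceeds an absolute constant, then $I(\mu)\le4\ka^2j^2(1+Cm^{-5/3})$.
\end{proposition}

\begin{proof}
Write $n=N(\theta)/\ka$, so that $En=1$, and let $\nabla_S$ be the gradient on the sphere.

1. \emph{The test function.} Put $U(\tau)=\tau^{(m-1)/2}F(\tau)$, normalized by $\int_0^1U^2d\tau=1$. Integration by parts gives
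$$
 \int_0^1(U')^2d\tau+\frac{(m-1)(m-3)}4\int_0^1\frac{U^2}{\tau^2}\,d\tau=j^2.
$$
The second integral is at least $1$. Hence, by \eqref{2.1}, $\int U^2\tau^{-2}d\tau\le C$ and $\int(U')^2d\tau\le Cm^{4/3}$.

For a positive Lipschitz function $W$ on the sphere define
$$
 \vf(\rho\theta)=F(\rho N(\theta))\,N(\theta)^{m/2}\,W(\theta),\qquad\rho>0.
$$
This function is bounded, is Lipschitz away from the origin with gradient $O(1/\rho)$, and vanishes outside the convex set $K$. So it belongs to $H_0^1(K)$. Integrate along a ray with weight $\rho^{m-1}$ and substitute $\tau=\rho N(\theta)$. The integral of $\vf^2$ is $W^2$, and that of $(\partial_\rho\vf)^2$ is $j^2N^2W^2$. The integral of the angular part of $|\nabla\vf|^2$ is
$$
 \int_0^1\Big|\Big(U'+\frac U{2\tau}\Big)W\nabla_SN+\frac U\tau\,N\nabla_SW\Big|^2d\tau.
$$
Consequently
\begin{equation}\label{2.11}
\begin{aligned}
 \Big(\frac{I(\mu)}{4\ka^2j^2}-1\Big)EW^2\le{}& EW^2(n^2-1)+Cm^{-2/3}EW^2|\nabla_Sn|^2\\
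 &+Cm^{-2}En^2|\nabla_SW|^2.
\end{aligned}
\end{equation}

2. \emph{The angular energy.} Let $z=e'\tilde e$, where $e$ and $\tilde e$ are independent with law $\mu$. Put
$$
 \Delta_2=Ez^2-\frac1m,\qquad \Delta_4=Ez^4-\frac3{m(m+2)},\qquad \Delta=\Delta_2+Ez^4.
$$
Since $Ez^2=\omega^2\ge1/m$, we have $\Delta_2\ge0$ and $0\le\Delta\le2\omega^2\le C/m$. For almost all $\theta$, $\nabla N(\theta)=\int e\,\mathrm{sign}(e'\theta)\,\mu(de)$. Therefore
$$
 E|\nabla N(\theta)|^2=\frac2\pi\,E(z\arcsin z)\le\frac2\pi\,E(z^2+z^4).
$$
We have $|\nabla_SN|^2=|\nabla N|^2-N^2$ and $EN^2\ge\ka^2\ge2/(\pi m)$. Using also the Poincar\'e inequality on the sphere, we get
\begin{equation}\label{2.12}
 E|\nabla_Sn|^2\le m\Delta,\qquad E(n-1)^2\le2\Delta.
\end{equation}

3. \emph{A polynomial correlated with $n$.} Put
$$
 P_2=m\int(e'\theta)^2\mu(de),\qquad P_4=m^2\int(e'\theta)^4\mu(de).
$$
For standard jointly normal variables $x,y$ with correlation $z$,
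\begin{gather*}
 Ex^2|y|=(1+z^2)E|y|,\qquad Ex^4|y|=(3+6z^2-z^4)E|y|,\\
 Ex^2y^2=1+2z^2,\qquad Ex^4y^4=9+72z^2+24z^4.
\end{gather*}
Divide by the corresponding moments of $|G|$ and put $\beta=\frac{m^2}{(m+1)(m+3)}$. This gives
\begin{gather*}
 \Cov(P_2,n)=\frac{m\Delta_2}{m+1},\qquad \Cov(P_4,n)=\beta(6\Delta_2-\Delta_4),\\
 \Var P_2=\frac{2m\Delta_2}{m+2},\qquad
 \Var P_4=\frac{m^3(72\Delta_2+24\Delta_4)}{(m+2)(m+4)(m+6)}.
\end{gather*}
Let $P=7P_2-P_4-E(7P_2-P_4)$. As $1/2\le\beta\le m/(m+1)$,
\begin{equation}\label{2.13}
 EPn\ge\beta(\Delta_2+\Delta_4)\ge\frac\Delta2-\frac3{m^2},\qquad EP^2\le C\Delta.
\end{equation}
The function $P$ is the restriction to the sphere of a homogeneous polynomial of degree four. Hence $E|\nabla_SP|^2\le4(m+2)EP^2$. Gaussian hypercontractivity bounds the $L^4$-norm of this polynomial in $G$ by $9$ times its $L^2$-norm. By the independence of $|G|$ and $\theta$, the same holds on the sphere. Thus
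\begin{equation}\label{2.14}
 E|\nabla_SP|^2\le Cm\Delta,\qquad (EP^4)^{1/2}\le C\Delta.
\end{equation}

4. \emph{The choice of $W$.} Let $[x]$ be $x$ truncated to $[-\frac12,\frac12]$, so that $|x-[x]|\le x^2$. For $p>0$ put $W^2=1-[pP]$. By \eqref{2.12}--\eqref{2.14},
\begin{align*}
 EW^2(n^2-1)&=-2E\big([pP](n-1)\big)+EW^2(n-1)^2\\
 &\le-2pEPn+2p^2EP^2|n-1|+3\Delta\\
 &\le-p\Delta+6pm^{-2}+Cp^2\Delta^{3/2}+3\Delta.
\end{align*}
Also $|\nabla_SW|^2\le p^2|\nabla_SP|^2$, and $n^2\le\omega/\ka^2\le C\sqrt m$ by \eqref{2.7}. Since $\Delta\le C/m$, the right-hand side of \eqref{2.11} is at most
$$
 \Delta\big(-p+C_1m^{1/3}+C_1p^2m^{-1/2}\big)+6pm^{-2},
$$
where $C_1$ is an absolute constant. Take $p=2C_1m^{1/3}$. For large $m$ the bracket is negative. As $EW^2\ge1/2$, the assertion follows.
\end{proof}

In the finitely many dimensions not covered by Proposition \ref{p2.4}, the same bound follows from \eqref{2.8} after enlarging $C$. Propositions \ref{p2.2}--\ref{p2.4} and \eqref{2.8} now give the lower bound.

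\begin{theorem}\label{t2.1}
There is an absolute constant $C$ such that in every regular model with an $m$-dimensional parameter, for every $r>0$ and every estimate $\wh\al$,
$$
 D(\wh\al;r)\ge B(r/L_m),\qquad
 L_m=\min\Big\{\frac{2j_m}{\sqrt m}\,,\ 2\ka_mj_m\big(1+Cm^{-5/3}\big)\Big\}.
$$
\end{theorem}

\section{Extremal Models and Nonlinear Estimates}

\subsection{A Gaussian problem on sections of an $L^1$-ball}
For an integrable function $f$ on the sphere and $\rho>0$ put
$$
 S(f,\rho)=\{x\in\bR^m:\ E|f(\theta)-\theta'x|\le\rho\ka\}.
$$
Since $E|\theta'x|=\ka|x|$, this is a compact convex set of diameter at most $2\rho$. The family of these sets is invariant under translations. Define
$$
 Q(\sigma,\rho)=\sup_{f:\,S(f,\rho)\ne\varnothing}\ \inf_T\ \sup_{x\in S(f,\rho)}E|T(x+\sigma G)-x|^2,
$$
where $T$ ranges over Borel maps. Projection onto a convex set reduces the error, so $T$ may be taken with values in $S(f,\rho)$. By scaling, $Q(\sigma,\rho)=\rho^2Q(\sigma/\rho,1)$.

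The set $S(f,\rho)$ need not lie in a ball of radius $\rho$. It almost does so once a few directions are removed.

\begin{proposition}\label{p3.1}
Let $S=S(f,\rho)\ne\varnothing$ and $4\le k\le m$. There is an affine subspace of dimension less than $k$ whose distance from each point of $S$ is at most $\rho_k=\rho(1+5k^{-1/2})$.
\end{proposition}

\begin{proof}
We may assume that $0\in S$. Choose successively a point $x_i\in S$ farthest from the linear span of $x_1,\dots,x_{i-1}$, and denote its distance by $d_i$. Then $d_1\ge\dots\ge d_k$, and it suffices to prove $d_k\le\rho_k$. Suppose $d_k>0$. There are orthonormal vectors $e_1,\dots,e_k$ with
$$
 x_i=d_ie_i+\sum_{l<i}x_{il}e_l,\qquad \sum_{l<i}|x_{il}|\le2\rho\sqrt{k-1}.
$$

Put $G_i=e_i'G$, $t_i=\mathrm{sign}\,G_i$, $\bar t=k^{-1}\sum t_i$ and $s_i=(t_i-\bar t)/(1+|\bar t|)$. Then $|s_i|\le1$ and $\sum s_i=0$. The signs and moduli of the $G_i$ are independent, so by symmetry
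$$
 \beta:=Es_iG_i=\sqrt{2/\pi}\;E\frac{1-\bar t^{\,2}}{1+|\bar t|}\ge\sqrt{2/\pi}\,(1-k^{-1/2}).
$$
From $\sum s_i=0$ and symmetry, $Es_iG_l=-\beta/(k-1)$ for $l\ne i$.

Let $\xi=|G|f(G/|G|)$. For $x\in S$ we have $E|G'x-\xi|\le\rho\sqrt{2/\pi}$. Therefore
\begin{align*}
 k\rho\sqrt{2/\pi}&\ge\sum_iEs_i(G'x_i-\xi)=\sum_iEs_iG'x_i\\
 &\ge k\beta\Big(d_k-\frac{2\rho}{\sqrt{k-1}}\Big).
\end{align*}
Thus $d_k\le\rho(1-k^{-1/2})^{-1}+2\rho(k-1)^{-1/2}\le\rho_k$.
\end{proof}

\begin{proposition}\label{p3.2}
For all $\sigma,\rho>0$,
\begin{align}
 Q(\sigma,\rho)&\le\frac{2m}{m+1}\,\rho^2,\label{3.1}\\
 Q(\sigma,\rho)&\le k\sigma^2+\Big(\frac1{m\sigma^2}+\frac1{\rho_k^2}\Big)^{-1},\qquad4\le k\le m.\label{3.2}
\end{align}
For fixed $m$, as $\sigma\to0$,
\begin{equation}\label{3.3}
 Q(\sigma,1)\le m\sigma^2-\big(4j^2-o(1)\big)\sigma^4.
\end{equation}
\end{proposition}

\begin{proof}
By Jung's theorem a set of diameter $2\rho$ lies in a ball of radius $\rho\sqrt{2m/(m+1)}$. Taking its centre as $T$ gives \eqref{3.1}.

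For \eqref{3.2}, place the origin in the subspace of Proposition \ref{p3.1}. Keep the component of the observation in this subspace, and multiply the orthogonal component by $\lambda\in[0,1]$. The risk is at most $k\sigma^2+\lambda^2m\sigma^2+(1-\lambda)^2\rho_k^2$. Minimizing in $\lambda$ gives \eqref{3.2}.

For \eqref{3.3} we use the method of Bickel \cite{B}, keeping the bound uniform in $S=S(f,1)$. Since $S$ is compact, the minimax risk is the supremum of the Bayes risks. By Brown's identity \cite{Br}, the Bayes risk of a prior on $S$ is
$$
 m\sigma^2-4\sigma^4\|\nabla\sqrt p\,\|_2^2,
$$
where $p$ is the marginal density of the observation. Put $\eta=\sqrt\sigma$ and $\delta=P(\sigma|G|>\eta)$. Let $\chi$ be an $\eta^{-1}$-Lipschitz function with values in $[0,1]$, equal to $1$ on the $\eta$-neighborhood of $S$ and to $0$ outside its $2\eta$-neighborhood. The latter has diameter at most $2(1+2\eta)$. By the isodiametric inequality its volume is at most that of a ball of radius $1+2\eta$. By the Faber--Krahn inequality its first Dirichlet eigenvalue is then at least $j^2/(1+2\eta)^2$. Hence
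$$
 \frac{j\sqrt{1-\delta}}{1+2\eta}\le\|\nabla(\chi\sqrt p\,)\|_2\le\|\nabla\sqrt p\,\|_2+\frac{\sqrt\delta}\eta\,.
$$
Since $\sqrt\delta/\eta\to0$, we get $\|\nabla\sqrt p\,\|_2\ge j-o(1)$, uniformly in $S$ and in the prior.
\end{proof}

\subsection{Construction of the model and of the estimate}
The model has two parts. In the first the contamination is negligible compared with the noise. In the second the noise is negligible compared with the contamination, and the direction of $g$ is almost uniformly distributed.

\begin{proposition}\label{p3.3}
Let $m\ge1$, $\sigma>0$ and $0<\eta<1$. There are $r>0$, a regular model $a(s,x;\al)=g(s)'\al$ with a step function $g$ on $[0,2]$, and an estimate $\wh\al$ such that, at every $\al\in\bR^m$,
\begin{gather}
 B(r/L)\ge\Big(\frac1{m\sigma^2}+\frac{L^2}{m^2\ka^2}\Big)^{-1}\quad\text{for all }L>0,\label{3.4}\\
 D(\wh\al;r)\le Q(\sigma,1+\eta)+\eta.\label{3.5}
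\end{gather}
\end{proposition}

\begin{proof}
1. \emph{The model.} Choose $0<\delta<\ka/2$ such that
\begin{equation}\label{3.6}
 (\ka+4\delta)(1+\delta)+2\delta\le(1+\eta)\ka.
\end{equation}
In particular $\delta<\eta$. Partition the sphere into finitely many Borel cells of diameter at most $\delta$ and of probabilities $\pi_l>0$, and take a point $\theta^l$ in each cell. The radius $r<1$ will be chosen later, small enough that $\sigma\sqrt m\,r\le\delta$.

Divide $[0,1]$ into $m$ equal intervals. On the $i$th of them let $g$ be $\sqrt m/\sigma$ times the $i$th coordinate vector. Divide $[1,1+r^4]$ into intervals of lengths $r^4\pi_l$. On the $l$th of them let $g=\theta^l/(\ka r^3)$. Put $g=0$ elsewhere. This model is regular, with
$$
 \int_0^1|g|^2ds=\frac m{\sigma^2},\qquad\int_1^2|g|\,ds=\frac r\ka\,.
$$
If $\int\psi g'\,ds=Id$, then taking the trace gives
$$
 m\le\frac{\sqrt m}\sigma\|\psi\|_2+\frac r\ka\|\psi\|_\infty
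 \le\Big(\frac m{\sigma^2}+\frac{L^2}{\ka^2}\Big)^{1/2}\Big(\|\psi\|_2^2+\frac{r^2}{L^2}\|\psi\|_\infty^2\Big)^{1/2}.
$$
This proves \eqref{3.4}.

2. \emph{Reduction to deterministic contamination.} For $h\in\cH_r$ put $h^0(s)=h(s,Y^0)$. The relative entropy of $P^\ve_{u,h^0}$ with respect to $P^\ve_{u,h}$ is
$$
 \frac12E^\ve_{u,h^0}\int_0^2\big(h(s,Y)-h^0(s)\big)^2ds.
$$
It tends to zero by bounded convergence, because $Y\to Y^0$ uniformly in probability. So the two laws give the same limit of the truncated risk. It is therefore enough to treat deterministic $h$.

3. \emph{The estimate.} Put $v=\al/\ve+u$. Let $X_i$ be $\sigma\sqrt m$ times the increment of $Y/\ve$ over the $i$th interval of the first group. Let $Z_l$ be $\ka/(r\pi_l)$ times its increment over the $l$th interval of the second group. Put $d(x)=\sum_l\pi_l|Z_l-x'\theta^l|$. Since $\int|h|\,ds\le r$, we have
\begin{gather*}
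 X=v+b+\sigma G,\qquad|b|\le\sigma\sqrt m\,r,\\
 d(v)\le\ka(1+\xi),\qquad\xi=r\sum_l\sqrt{\pi_l}\,|\gamma_l|.
\end{gather*}
Here $b$ is deterministic, and the $\gamma_l$ are the standardized increments of $w$ over the second group of intervals. The vector $G$ is independent of $(Z,\xi)$.

Note that $\sum\pi_l|x'\theta^l|\ge(\ka-\delta)|x|\ge\ka|x|/2$. Let $v_0$ be the minimizer of $d$ of least norm. Then $\ka|v-v_0|/2\le d(v)+d(v_0)\le2d(v)$, whence
\begin{equation}\label{3.7}
 |v-v_0|\le4(1+\xi).
\end{equation}
Define $f$ on the $l$th cell as $Z_l-v_0'\theta^l$, rounded down to a multiple of $\delta$. Only countably many functions $f$ can occur. For each of them choose a Borel map $T_f$ with values in $S(f,1+\eta)$ whose maximal risk on this set is at most $Q(\sigma,1+\eta)+\delta$. Put $T_f=0$ if the set is empty. Our estimate is
$$
 \wh\al^\ve=\ve\wh v,\qquad\wh v=v_0+T_f(X-v_0).
$$

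4. \emph{Its risk.} By \eqref{3.7},
\begin{align*}
 E_\theta|f(\theta)-\theta'(v+b-v_0)|&\le\delta+d(v)+\delta|v-v_0|+\ka|b|\\
 &\le(\ka+4\delta)(1+\xi)+2\delta.
\end{align*}
So on $\{\xi\le\delta\}$ the point $v+b-v_0$ lies in $S(f,1+\eta)$, by \eqref{3.6}. Given $(Z,\xi)$, the vector $X-v_0$ is Gaussian with this point as its mean and with covariance $\sigma^2Id$.

For every value of $\xi$, each $x\in S(f,1+\eta)$ satisfies $\ka|x|\le2\ka+d(v_0)+\delta\le\ka(4+\xi)$. With \eqref{3.7} this gives $|\wh v-v|\le8(1+\xi)$. Consequently
$$
 E|\wh v-v|^2\le\Big(\sqrt{Q(\sigma,1+\eta)+\delta}+\sigma\sqrt m\,r\Big)^2+64E(1+\xi)^21_{\{\xi>\delta\}}.
$$
The right-hand side does not depend on $v$, $h$ or $\ve$, and it tends to $Q(\sigma,1+\eta)+\delta$ as $r\to0$. A sufficiently small $r$ gives \eqref{3.5}.
\end{proof}

\begin{remark}
In these models the optimal $B$-robust estimate is $\int\psi\,dY$, with $\psi$ from Proposition \ref{p2.1}. By step 2, its risk in the sense of Definition \ref{d2.2} is exactly $B(r)$. A known Lipschitz term, such as mean reversion, may be added to the drift: it does not change $g$, and its integral can be subtracted from $Y$.
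\end{remark}

\subsection{Sharpness of the lower bound}
Recall that $\Lambda_m$ is the least constant for which \eqref{1.3} holds in all regular models of dimension $m$.

\begin{theorem}\label{t3.1}
{\rm 1.} The bounds \eqref{1.4} hold for every $m\ge1$. In particular, $\Lambda_1=\pi$ and the expansion \eqref{1.5} holds.

{\rm 2.} Let $q_m>1$ and $q_m/m\to0$. For each $m$ there are a regular model of dimension $m$ and a radius $r$ such that, as $m\to\infty$,
$$
 R(r)=(1+o(1))\,B(r/\Lambda_m),\qquad B(r)\ge(1-o(1))\,q_mR(r).
$$

{\rm 3.} The supremum being taken over all regular models of dimension $m$ and all $r>0$,
$$
 \frac m\pi<\sup\frac{B(r)}{R(r)}\le\Lambda_m^2=\frac{2m}\pi+O(m^{1/3}).
$$
\end{theorem}

\begin{proof}
1. The upper bound is Theorem \ref{t2.1}. Let $0<L<2\ka j$, and apply Proposition \ref{p3.3} with $\eta=\sigma^5$. By \eqref{3.4},
$$
 B(r/L)\ge m\sigma^2-\frac{L^2}{\ka^2}\,\sigma^4.
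$$
By \eqref{3.5}, \eqref{3.3} and scaling,
$$
 R(r)\le m\sigma^2-\big(4j^2-o(1)\big)\sigma^4,\qquad\sigma\to0.
$$
Hence $R(r)<B(r/L)$ for small $\sigma$, and so $\Lambda_m\ge2\ka j$. For $m=1$ we have $\ka=1$ and $j=\pi/2$. The expansion \eqref{1.5} follows from \eqref{1.4} and \eqref{2.1}. We also see that $\Lambda_m\ge m\ka_m\ge1$ and $\Lambda_m/(m\ka_m)\to1$.

2. Put $x=q_m-1$. Apply Proposition \ref{p3.3} with $m\sigma^2=x$ and $\eta=x/(mq_m)$. Take $k=\lfloor(m/q_m)^{1/2}\rfloor$ in \eqref{3.2}. Then $k\to\infty$ and $kq_m/m\to0$, so for large $m$
$$
 R(r)\le\frac x{q_m}\Big(\frac{kq_m}m+(1+\eta)^2\big(1+5k^{-1/2}\big)^2+\frac1m\Big)=(1+o(1))\frac x{q_m}\,.
$$
On the other hand, \eqref{1.3} and \eqref{3.4} give
$$
 R(r)\ge B(r/\Lambda_m)\ge\Big(\frac{m\ka}{\Lambda_m}\Big)^2\frac x{q_m}=(1-o(1))\frac x{q_m}\,.
$$
This proves the first relation. By \eqref{3.4} with $L=1$, we have $B(r)\ge x\big(1+x/(m\ka)^2\big)^{-1}=(1-o(1))x$. This proves the second.

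3. By \eqref{2.3} and \eqref{1.3}, $B(r)\le\Lambda_m^2B(r/\Lambda_m)\le\Lambda_m^2R(r)$. For the lower bound let $\sigma\to\infty$ and $\eta\to0$ in Proposition \ref{p3.3}. By \eqref{3.1}, \eqref{3.4} and \eqref{2.1}, the supremum is at least
$$
 m^2\ka^2\,\frac{m+1}{2m}\ge\frac{m+1}\pi\,.
$$
This completes the proof.
\end{proof}

\begin{remark}
We do not determine the exact value of $\Lambda_m$ for $m\ge2$, nor the exact constant in part 3. The constant $C$ in \eqref{1.4} has not been optimized. In small dimensions the useful upper bounds are $2j_m/\sqrt m$ for $\Lambda_m$ and Donoho's $5m/4$ for the ratio of risks. The sharpness statements concern the worst model of each dimension. In a particular model the gain may be much smaller, and \eqref{2.6} gives a bound adapted to that model.
\end{remark}

\end{document}
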